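\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Reg}{\hat R_{1:T}^{\cC}}
\newcommand{\Rapp}{\hat R_{1:T}^{APP}}
\newcommand{\Ron}{\hat R_{1:T}^{ON}}

\title{Minimax Regret for Online Convex Optimization\\ in Adversarial Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

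\begin{document}
\maketitle

\begin{abstract}
We study episodic loop-free Markov decision processes (MDPs) with unknown transitions, in which an adversary picks the losses and a convex performance criterion aggregates them. For $T$ episodes of length $L$, state space $X$ and action space $A$, Rosenberg and Mansour (2019) proved regret $\tilde O(L|X|\sqrt{|A|T})$. We show that the minimax regret in their model is
$\tilde\Theta\bigl(\min\{LT,\ (|X|+L\sqrt{|X|})\sqrt{|A|T}\}\bigr)$.
If the criterion depends only on state-action frequencies, our algorithm achieves $\tilde O(L\sqrt{|X||A|T})$, which is again optimal. The upper bounds hold with high probability, against an adaptive adversary, and for every $T$ with no lower-order term.
\end{abstract}

\section{Introduction}

A Markov decision process describes an agent that acts repeatedly in a random environment. In the adversarial version of the model \citep{evendar} the dynamics stay fixed while the losses change between episodes, and the learner is compared with the best fixed policy.

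Many objectives, such as the worst of several expected losses or a risk-sensitive cost, are not sums of per-step losses. \citet{rm} covered them by allowing any convex Lipschitz function of the occupancy measure, and proved regret $\tilde O(L|X|\sqrt{|A|T})$ with unknown transitions. For linear criteria the optimal rate for large $T$ has since been found. For convex criteria we know of no published improvement.

The results for linear criteria do not carry over by linearization. One would need a sub-gradient at the true occupancy measure of the current policy, and the learner does not know this point. It can be estimated from past episodes, but the adversary can steer the learner towards the policies for which the estimate is worst.

We propose an algorithm, LM-O-REPS, that makes such steering costly for the adversary. It runs mirror descent regularized towards \emph{all} earlier iterates, with weight $j^{-2}$ at lag $j$. This puts a negative term in the regret bound, which measures the movement of the iterates on every time scale. We then bound the total estimation error by the same quantity, so that the two cancel.

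Our main contribution is the minimax regret for convex criteria, up to logarithmic factors.
\begin{itemize}
\item For every convex Lipschitz criterion the regret is $\tilde O\bigl((|X|+L\sqrt{|X|})\sqrt{|A|T}\bigr)$. This improves the main theorem of \citet{rm} by a factor of order $\min\{L,\sqrt{|X|}\}$, under the same assumptions.
\item For criteria of state-action frequencies, and for low-dimensional losses fixed in advance, the regret is $\tilde O(L\sqrt{|X||A|T})$.
\item Both rates are optimal whenever they are below the trivial bound $LT$. In particular, the min-max criterion forces regret $\Omega(\min\{LT,|X|\sqrt{|A|T}\})$ even with a single known loss function. So convex criteria are strictly harder than linear ones when $|X|\gg L^2$.
\end{itemize}

\subsection{Related Work}

With known transitions, \citet{zimin} introduced O-REPS, which is mirror descent over occupancy measures. \citet{rm} combined it with confidence sets, and \citet{jin} obtained the same rate for linear losses under bandit feedback. For convex functions of state-action frequencies, \citet{moreno} gave an algorithm with closed-form updates and regret $\tilde O(L^3S^{3/2}\sqrt{|A|T})$, where $S$ is the number of states in a layer.

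For linear losses the lower bound is $\Omega(L\sqrt{|X||A|T})$ \citep{jinq,domingues}. \citet{tiapkin} matched its dependence on $|X|$ under full information, and \citet{kulkarni} did so under bandit feedback. \citet{litsuchiya} and \citet{zhang} matched it up to logarithms and lower-order terms. In the first of these two papers the lower-order term is $L^2|X|^3|A|^2\max\{|X||A|,L^2\}$. Both assume linear losses fixed in advance, and both allow bandit feedback, which we do not treat. An extra factor that grows with the number of objectives also appears in \citet{wu}, where the benchmark policy changes in every episode. Our lower bound uses a fixed benchmark.

Several of our tools come from earlier work. The idea of adding an importance-weighted temporal-difference error to the loss vector is due to \citet{litsuchiya}, and \citet{zhang} uses a related bias. Both combine entropy with a log-barrier. Our version of the correction has second-order terms and needs no confidence set. The bonus that gives high-probability bounds follows \citet{lee} and \citet{zimmert}. Doubling batches with a union bound over their schedules are from \citet{settling}, and the total variance argument is as in \citet{azar}. We also use the PAC-Bayes change of measure \citep{mcallester}, which \citet{audibert} combined with chaining, and the dyadic argument of Rademacher and Menshov. The lower bound combines the distributions of \citet{paninski} with the soft covering idea of \citet{wyner}. To our knowledge, the long-memory update and its use to control the estimation error are new.

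Sections~\ref{sec:prob} and~\ref{sec:occ} set up the model. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:reg} its regret bound, and Section~\ref{sec:low} the lower bound. The two longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:prob}

We use the model of \citet{rm}. The state space $X$ is the disjoint union of layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, and $|A|\ge2$. We write $i=(x,a)$ for a state-action \emph{pair} with $x\ne x_L$, and $I_k=X_k\times A$. For $i\in I_k$ the unknown transition function gives a distribution $P(\cdot|i)$ on $X_{k+1}$.

In episode $t$ the learner chooses a policy $\pi_t(a|x)$. The adversary chooses a loss function $\ell_t:X\times A\times X\to[0,1]^d$, and may use $P$, $\pi_t$ and all earlier episodes to do so. A trajectory $U_t=(x_0,a_0,\dots,x_L)$ is then drawn from $P$ and $\pi_t$. The learner observes $U_t$ and $\ell_t$. The pairs on a trajectory are denoted by $i_k=(x_k,a_k)$.

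Let $\ell(U)\in(\mathbb R^d)^L$ list the losses along $U$. Given a performance criterion $\cC:(\mathbb R^d)^L\to\mathbb R$, the regret is
\[
\Reg=\sum_{t=1}^T\cC\bigl(\E[\ell_t(U)|P,\pi_t]\bigr)-\min_\pi\sum_{t=1}^T\cC\bigl(\E[\ell_t(U)|P,\pi]\bigr).
\]

\begin{example}
The total expected loss is $\sum_kv_k$, with $d=1$. The min-max criterion is $\max_{j\le d}\sum_kv_k[j]$. The risk-sensitive criterion of \citet{rm} is $\alpha(\sum_kv_k)^c+(1-\alpha)\sum_kv_k^c$, with $d=1$, $\alpha\in[0,1]$ and $c>1$.
\end{example}

\section{Occupancy Measures}\label{sec:occ}

For $i\in I_k$ and $y\in X_{k+1}$, let $q^{P,\pi}(i,y)=\Pr[i_k=i,\ x_{k+1}=y\,|\,P,\pi]$. We write $q(i)=\sum_yq(i,y)$. Let $\Delta$ be the polytope of nonnegative vectors $q$ that have mass one in every layer and equal inflow and outflow at every state other than $x_0$ and $x_L$. Each $q\in\Delta$ is the occupancy measure of the transition function $P^q(y|i)\propto q(i,y)$ and the policy $\pi^q(a|x)\propto q(x,a)$.

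As in \citet{rm}, we assume that the criterion is convexly-measurable and $F$-Lipschitz. This means that there is a convex function $f_t$ on $\Delta$, determined by $\ell_t$, such that
\[
\cC\bigl(\E[\ell_t(U)|P',\pi]\bigr)=f_t(q^{P',\pi})\qquad\text{for all }P',\pi,
\]
and that the learner can compute a sub-gradient $\nabla f_t(q)$ with $\|\nabla f_t(q)\|_\infty\le F$ at any $q\in\Delta$. In particular, the regret never exceeds $2FLT$.

The next definition measures how far the criterion is from being linear.

\begin{definition}
The problem has \emph{rank at most $N$} if there are non-random linear spaces $S_{t,k}$ of functions on $I_k\times X_{k+1}$ such that, for every $t$, we have $\sum_k\dim S_{t,k}\le N$, and the restriction of $\nabla f_t(q)-\nabla f_t(q')$ to layer $k$ lies in $S_{t,k}$ for all $k$ and all $q,q'\in\Delta$. The learner need not know these spaces.
\end{definition}

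\begin{example}\label{ex:rank}
The total expected loss has rank $0$. If $f_t$ is a convex Lipschitz function of the state-action frequencies $(q(i))_i$, its sub-gradients can be taken independent of $y$. The rank is then at most $|X||A|$, even for an adaptive adversary. If $\cC$ is convex and the losses are fixed in advance, then by the chain rule we may take $S_{t,k}$ to be spanned by the $d$ coordinates of $\ell_t$. The rank is then at most $dL$.
\end{example}

\section{The Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main}, ``Long-Memory O-REPS'' (LM-O-REPS), keeps a strictly positive vector $q_t\in\Delta$ and plays $\pi_t=\pi^{q_t}$. The induced transition function $P_t=P^{q_t}$ is not required to be close to $P$. Instead, the algorithm uses the empirical transition function to find a test on which $P_t$ looks too optimistic. It runs this test on the new trajectory and adds the outcome to the loss vector.

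The inputs include $\delta\in(0,1/2]$ and an integer $N\ge|X||A|$. We take $T$ to be a power of two, which can be arranged by appending episodes with $f_t=0$. Set
\[
\Lambda=20\ln(T/\delta),\qquad K=N/L,\qquad \lambda=\sqrt{N\Lambda/T}.
\]
We assume that $\Lambda^3\lambda\le c_0$ for a small absolute constant $c_0$. Otherwise the trivial bound $2FLT$ is already $O(FL\Lambda^{7/2}\sqrt{NT})$, and any policy may be played. Thus $N\le T$, $\Lambda\ge40$ and $\lambda\le1/4000$.

\subsection{Tests}

For each pair $i$, split its observed successors into consecutive \emph{batches} of sizes $1,2,4,\dots$. Let $b_t(i)$ be the last batch completed before episode $t$. Let $n_t(i)$ be its size and $\bar P_t(\cdot|i)$ its empirical distribution. Until $i$ has been visited we use a dummy batch, with size $1$ and the uniform distribution. The policy $\pi_t$ now has three occupancy measures:
\[
q_t=q^{P_t,\pi_t},\qquad \bar p_t=q^{\bar P_t,\pi_t},\qquad p_t=q^{P,\pi_t}.
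\]
Only $p_t$ is unknown. Let $z_t=\nabla f_t(q_t)$ and $g_t=\nabla f_t(\bar p_t)$.

Put $u_t(i)=2q_t(i)+1/K$. We build a set of pairs $B_t$ one layer at a time, starting from layer $0$:
\begin{equation}\label{eq:B}
i\in B_t\iff\Pr[\,U\text{ visits }i\text{ with no earlier visit to }B_t\,|\,\bar P_t,\pi_t]>u_t(i).
\end{equation}
The test of episode $t$ is the following function of a trajectory:
\[
G_t(U)=\frac1{17}\Bigl(\frac1{FL}\sum_{k=0}^{L-1}g_t(i_k,x_{k+1})+16\,\ind\{U\text{ visits }B_t\}\Bigr)\in[-1,1].
\]

Along the observed trajectory $U_t$, let $V_k$, $Q_k$ and $v_k(y)$ be the conditional expectations of $G_t$ under $(P_t,\pi_t)$, given the prefixes $(x_0,\dots,x_k)$, $(x_0,\dots,x_k,a_k)$ and $(x_0,\dots,x_k,a_k,y)$ respectively. We suppress their dependence on $t$. With $\phi(v)=\lambda v-240\lambda^2v^2$, define
\[
\xi_k(y)=\phi'(Q_k)\bigl(v_k(y)-Q_k\bigr),\qquad w_k(y)=\xi_k(y)-30\,\xi_k(y)^2 .
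\]
Let $\rho_t(i)=\max_{s\le t}1/q_s(i)$ and $\rho_0(i)=0$. The loss vector is $e_t=e^{(1)}_t+e^{(2)}_t+e^{(3)}_t$, where
\begin{equation}\label{eq:e}
\begin{gathered}
e^{(1)}_t=\frac{\lambda z_t}{17FL},\qquad
e^{(2)}_t(i_k,y)=\frac{w_k(x_{k+1})-w_k(x_{k+1})^2-w_k(y)}{q_t(i_k)},\\
e^{(3)}_t(i,y)=-3\Lambda\bigl(\rho_t(i)-\rho_{t-1}(i)\bigr),
\end{gathered}
\end{equation}
and $e^{(2)}_t$ vanishes on the pairs that $U_t$ does not visit.

\subsection{Optimization Problem}

Let $H$ denote Shannon entropy, and let $D(q'\|q)$ be the Bregman divergence of
\[
\Psi(q)=\sum_i\Bigl[-3\Lambda^2\ln q(i)-H\bigl(P^q(\cdot|i)\bigr)+K\,q(i)\ln q(i)\Bigr].
\]
Note that the entropy of $P^q(\cdot|i)$ is not weighted by $q(i)$. Let $\Delta'=\{q\in\Delta:\ q(i)\ge T^{-5}\text{ for all }i\}$. Let $q_1$ be uniform on each $I_k\times X_{k+1}$, and put $q_s=q_1$ for $s\le0$. The update is
\begin{equation}\label{eq:update}
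q_{t+1}=\arg\min_{q\in\Delta'}\ \langle q,e_t\rangle+\sum_{j=1}^T\frac{D(q\|q_{t+1-j})}{j^2}.
\end{equation}

\begin{algorithm}[ht]
\caption{LM-O-REPS}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} $X$, $A$, $T$, $F$, $N$, $\delta$. Start from the uniform vector $q_1$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE play $\pi_t=\pi^{q_t}$, and observe $U_t$ and $\ell_t$
\STATE compute $\bar P_t$ from episodes $1,\dots,t-1$, and then $z_t$, $g_t$ and $B_t$
\STATE compute $e_t$ by \eqref{eq:e} and $q_{t+1}$ by \eqref{eq:update}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next lemma shows that \eqref{eq:update} is a convex program. Let $\beta(r)=r-1-\ln r$.

\begin{lemma}\label{lem:div}
For strictly positive $q,q'$, put $r_i=q'(i)/q(i)$ and $\KL_i=\KL(P^{q'}(\cdot|i)\,\|\,P^q(\cdot|i))$. Then
\[
D(q'\|q)\ge\sum_i\Bigl[\Lambda^2\beta(r_i)+\frac{r_i}2\KL_i+K\bigl(\sqrt{q'(i)}-\sqrt{q(i)}\bigr)^2\Bigr].
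\]
In particular, $\Psi$ is convex.
\end{lemma}

\begin{proof}
Fix $i$, and write $r=r_i$, $p=P^q(\cdot|i)$ and $p'=P^{q'}(\cdot|i)$. The third term of $\Psi$ gives the third term of the claim, since $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. The derivative of $-H(p)$ with respect to $q(i,y)$ is $(\ln p_y+H(p))/q(i)$. Hence the first two terms of $\Psi$ contribute exactly
\[
3\Lambda^2\beta(r)+r\KL_i+(r-1)\bigl(H(p')-H(p)\bigr).
\]
It remains to bound the last product in absolute value by $\frac r2\KL_i+2\Lambda^2\beta(r)$.

On $\{v\ge0:\|v\|_2\le1\}$, the function $-\sum_yv_y^2\ln v_y^2$ has squared gradient norm $4\sum_yv_y^2(1+\ln v_y^2)^2$. The coordinates with $v_y\ge1/T$ contribute at most $16\ln^2T$. There are at most $T$ others, and each contributes at most $16T^{-2}\ln^2T$. So the function is $\Lambda$-Lipschitz, and
\[
|H(p')-H(p)|\le\Lambda\|\sqrt{p'}-\sqrt p\|_2\le\Lambda\sqrt{\KL_i}.
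\]
We also have $\beta(r)\ge(r-1)^2/(2\max\{1,r\})$. If $r\ge1/2$, the product is therefore at most $\frac r2\KL_i+\Lambda^2(r-1)^2/(2r)\le\frac r2\KL_i+2\Lambda^2\beta(r)$. If $r<1/2$, it is at most $\ln T\le2\Lambda^2\beta(r)$.
\end{proof}

The minimizer in \eqref{eq:update} is strictly positive, because at a point with a zero entry the derivative of the objective in the direction of $q_1$ is $-\infty$. Each episode requires two sub-gradients, a constant number of dynamic programming passes, and one convex program in at most $|X|^2|A|$ variables. Like \citet{rm}, we assume that this program is solved exactly.

\section{Analysis}\label{sec:reg}

We split the regret into an estimation error $\Rapp$ and an online learning term $\Ron$. Let
\[
\gamma_t=\Pr[U\text{ visits }B_t|P,\pi_t]-\Pr[U\text{ visits }B_t|P_t,\pi_t].
\]
Convexity at $p_t$, $\bar p_t$ and $q_t$ gives, for every $q\in\Delta$,
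\[
f_t(p_t)-f_t(q)\le\langle p_t-\bar p_t,\nabla f_t(p_t)\rangle+\langle\bar p_t-q_t,g_t\rangle+\langle q_t-q,z_t\rangle .
\]
Therefore $\Reg\le\Rapp+\Ron$, where
\begin{align*}
\Rapp&=\sum_{t=1}^T\Bigl[\langle p_t-\bar p_t,\nabla f_t(p_t)-g_t\rangle-16FL\gamma_t\Bigr],\\
\Ron&=\max_\pi\sum_{t=1}^T\Bigl[\langle q_t-q^{P,\pi},z_t\rangle+\langle p_t-q_t,g_t\rangle+16FL\gamma_t\Bigr].
\end{align*}
Theorems~\ref{th:app} and~\ref{th:on} bound the two terms using the \emph{variation}
\[
\cV=\sum_{1\le s<t\le T+1}\frac{D(q_t\|q_s)}{(t-s)^2},
\]
which enters them with opposite signs. Throughout, $O(\cdot)$ hides only absolute constants.

\begin{theorem}\label{th:main}
Let the criterion be convexly-measurable and $F$-Lipschitz. For every $T$, every $N\ge|X||A|$ and every adaptive adversary, with probability at least $1-\delta$, LM-O-REPS satisfies
\[
\Reg=O\Bigl(FL\sqrt{NT}\,\ln^{7/2}\frac T\delta+F|X|\sqrt{|A|T}\,\ln\frac T\delta\Bigr).
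\]
If the problem has rank at most $N$, the second term can be omitted.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:app} with $\mu=c_1\Lambda^3\lambda$, which is at most $1/4$ when $c_0$ is small. Then $\cV$ has coefficient $FL/\lambda$ there, and coefficient $-8FL/\lambda$ in Theorem~\ref{th:on}. Since $\cV\ge0$, it can be dropped from the sum. What remains is
$O\bigl(FL(\Lambda^3\lambda T+N\Lambda^4/\lambda)\bigr)=O(FL\Lambda^{7/2}\sqrt{NT})$,
together with the last term of Theorem~\ref{th:app}.
\end{proof}

Example~\ref{ex:rank} now gives the following rates.

\begin{corollary}\label{cor}
With $N=|X||A|$, the regret is $\tilde O\bigl(F(|X|+L\sqrt{|X|})\sqrt{|A|T}\bigr)$ in general, and $\tilde O(FL\sqrt{|X||A|T})$ for criteria of state-action frequencies. The second bound also holds if $\cC$ is convex, the losses are fixed in advance and $d\le|X||A|/L$.
\end{corollary}

\begin{remark}
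The bound of \citet{rm} has only the square root of a logarithm. Our improvement is in the polynomial dependence on $L$ and $|X|$, and it comes with a larger logarithmic factor.
\end{remark}

Each concentration event in the proofs fails with probability at most $e^{-\Lambda}$. We use fewer than $T^3$ of them, and $T^3e^{-\Lambda}\le\delta/2$. Several are instances of Ville's inequality: if an adapted sequence satisfies $\E[e^{Y_j}|\text{past}]\le1$, then all its partial sums are at most $\Lambda$, except with probability $e^{-\Lambda}$.

\subsection{Bounding $\Rapp$}

The policies $\pi_t$ depend on the samples that define $\bar P_t$, so we need a bound that holds uniformly over policies. We do not pay for each $\pi_t$ separately. We encode the whole sequence $\pi_1,\dots,\pi_T$ with $\tilde O(N+\cV)$ nats, and charge this cost once over all batches. The variation also bounds $\sum_i\max_tq_t(i)$, which limits how often the learner can concentrate on poorly sampled pairs. The proof is in Appendix~\ref{app:app}.

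\begin{theorem}\label{th:app}
There is an absolute constant $c_1$ such that for each fixed $\mu\in(0,1/4]$, with probability at least $1-\delta/2$,
\[
\Rapp\le c_1FL\Bigl(\mu T+\frac{\Lambda^3(N\Lambda+\cV)}\mu\Bigr)+c_1F\Lambda|X|\sqrt{|A|T}.
\]
If the problem has rank at most $N$, the last term can be omitted.
\end{theorem}

\subsection{Bounding $\Ron$}

We first bound the effect of a single step.

\begin{lemma}\label{lem:step}
Let $q,q'$ be strictly positive, and put $a_i(y)=q(i)e(i,y)$.
\begin{enumerate}
\item[(a)] If $|a_i(y)|\le\frac1{12}$ for all $i,y$, then $\langle q',e\rangle+\frac16D(q'\|q)\ge\sum_{i,y}P^q(y|i)\bigl(a_i(y)-13a_i(y)^2\bigr)$.
\item[(b)] If $a_i(y)=-b_i$ with $0\le b_i\le3\Lambda$ for all $i,y$, then $\langle q',e\rangle+\frac16D(q'\|q)\ge-2\sum_ib_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa=\Lambda^2/6$. For $b\le\kappa/2$,
\begin{equation}\label{eq:conj}
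\sup_{r>0}\{rb-\kappa\beta(r)\}=-\kappa\ln(1-b/\kappa)\le b+b^2/\kappa .
\end{equation}
Since $3\Lambda\le\kappa/2$, part (b) follows from Lemma~\ref{lem:div}.

For (a), fix $i$, write $a=a_i$, and let $r,p,p'$ be as in the proof of Lemma~\ref{lem:div}. The variational formula for $\KL$, and $e^x\le1+x+x^2$ for $|x|\le1$, give
\[
-\langle p',a\rangle-\tfrac1{12}\KL_i\le\tfrac1{12}\ln\langle p,e^{-12a}\rangle\le\langle p,-a+12a^2\rangle=:b.
\]
By Lemma~\ref{lem:div}, pair $i$ contributes at least $-rb+\kappa\beta(r)$ to the left side of (a). Since $|b|\le2\langle p,|a|\rangle\le1/6$, we have $b^2/\kappa\le\langle p,a^2\rangle$. Now apply \eqref{eq:conj}.
\end{proof}

\begin{theorem}\label{th:on}
With probability at least $1-\delta/2$,
\[
\Ron\le\frac{FL}\lambda\Bigl(O(N\Lambda^4)-8\cV\Bigr).
\]
\end{theorem}

\begin{proof}
Let $\pi$ be any policy. The events below do not depend on it. Mix each $P(\cdot|i)$ and each $\pi(\cdot|x)$ with the uniform distribution, giving the latter weight $T^{-2}$. Let $P^\circ$ be the resulting transition function and $q^\circ$ the resulting occupancy measure. Then $q^\circ$ is strictly positive and $q^\circ(i)\ge T^{-4}/N$, so $q^\circ\in\Delta'$. Coupling the two trajectories gives $\|q^\circ-q^{P,\pi}\|_1\le4L^2/T^2$.

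\emph{Step 1: the update.} First-order optimality in \eqref{eq:update} and the three-point identity give
\[
\langle q_{t+1}-q^\circ,e_t\rangle\le\sum_{j=1}^T\frac{D(q^\circ\|q_{t+1-j})-D(q^\circ\|q_{t+1})-D(q_{t+1}\|q_{t+1-j})}{j^2}.
\]
For fixed $j$, the first two divergences telescope over $t$ to at most $jD(q^\circ\|q_1)$. The vector $q_1$ minimizes each of the three parts of $\Psi$ on $\Delta$, so $D(q^\circ\|q_1)\le\Psi(q^\circ)-\Psi(q_1)=O(N\Lambda^3)$. Thus $\sum_t\langle q_{t+1}-q^\circ,e_t\rangle\le O(N\Lambda^4)-\cV$. As $\sum_tD(q_{t+1}\|q_t)\le\cV$, we obtain
\begin{equation}\label{eq:omd}
\sum_{t=1}^T\sum_{m=1}^3\Bigl[\langle q_{t+1},e_t^{(m)}\rangle+\tfrac16D(q_{t+1}\|q_t)\Bigr]\le\sum_{t=1}^T\langle q^\circ,e_t\rangle+O(N\Lambda^4)-\frac\cV2 .
\end{equation}

\emph{Step 2: the left side of \eqref{eq:omd}.} By Lemma~\ref{lem:step}(a), the bracket with $m=1$ is at least $\langle q_t,e^{(1)}_t\rangle-\lambda^2$.

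For $m=3$, Lemma~\ref{lem:step}(b) applies with $b_i=3\Lambda(1-\rho_{t-1}(i)/\rho_t(i))$. We have $\sum_t(1-\rho_{t-1}(i)/\rho_t(i))\le1+5\ln T\le\Lambda$. So these brackets sum to at least $-6N\Lambda^2$.

For $m=2$, note that $0\le\phi'\le2\lambda$ on $[-1,1]$, so $|\xi_k|\le4\lambda\le10^{-3}$. Put $\tilde w_k=w_k-w_k^2$. Then $|w_k|\le1.03|\xi_k|$ and $|\tilde w_k|\le1.04|\xi_k|$, which gives
\[
w_k+26w_k^2\le\xi_k,\qquad \tilde w_k-26\tilde w_k^2\ge\xi_k-60\xi_k^2 .
\]
Apply Lemma~\ref{lem:step}(a) with $a_{i_k}(y)=\tilde w_k(x_{k+1})-w_k(y)$, and use $(a-b)^2\le2a^2+2b^2$. Since $\xi_k$ has mean zero under $P_t(\cdot|i_k)$, the bracket is at least
\begin{equation}\label{eq:tel}
\sum_k\bigl[\xi_k(x_{k+1})-60\,\xi_k(x_{k+1})^2\bigr]\ge\sum_k\bigl[\phi(V_{k+1})-\phi(Q_k)\bigr].
\end{equation}
Here we used $\phi(V_{k+1})-\phi(Q_k)=\xi_k(x_{k+1})-240\lambda^2(V_{k+1}-Q_k)^2$ and $\phi'(Q_k)^2\le4\lambda^2$.

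In the same way, $\phi(Q_k)-\phi(V_k)\le\xi'_k-(\xi'_k)^2$, where $\xi'_k=\phi'(V_k)(Q_k-V_k)$. The action $a_k$ is drawn from $\pi_t$, so $\xi'_k$ has conditional mean zero in the real interaction. Since
\begin{equation}\label{eq:exp}
e^{x-x^2}\le1+x\qquad(x\ge-1/2),
\end{equation}
Ville's inequality gives $\sum_{t,k}[\phi(Q_k)-\phi(V_k)]\le\Lambda$. Adding these differences to the right side of \eqref{eq:tel} makes it telescope to
\[
\phi(G_t(U_t))-\phi(V_0)\ge\lambda\bigl(G_t(U_t)-V_0\bigr)-240\lambda^2 .
\]
Hoeffding's lemma and Ville's inequality give $\lambda\sum_t(\E[G_t|P,\pi_t]-G_t(U_t))\le\lambda^2T/2+\Lambda$. Moreover, by the definition of $G_t$,
\[
\E[G_t|P,\pi_t]-V_0=\frac{\langle p_t-q_t,g_t\rangle+16FL\gamma_t}{17FL}.
\]
Since $\lambda^2T=N\Lambda$, the left side of \eqref{eq:omd} is at least
\[
\frac\lambda{17FL}\sum_t\Bigl[\langle q_t,z_t\rangle+\langle p_t-q_t,g_t\rangle+16FL\gamma_t\Bigr]-O(N\Lambda^2).
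\]

\emph{Step 3: the right side of \eqref{eq:omd}.} Fix $i\in I_k$, and define in episode $t$
\[
Y_t(i)=\ind\{i_k=i\}\Bigl(w_k(x_{k+1})-w_k(x_{k+1})^2-\sum_yP(y|i)w_k(y)\Bigr).
\]
The function $w_k$ is determined before $x_{k+1}$ is drawn. For a predictable $c\in[0,1]$ we have $c(w-w^2)\le cw-(cw)^2$, so \eqref{eq:exp} gives $\E[e^{cY_t(i)}|\text{past}]\le1$. For each $R\in\{1,2,4,\dots,T^5\}$, apply Ville's inequality with $c=\ind\{Rq_t(i)\ge1\}/(Rq_t(i))$. Choosing $R\in[\rho_T(i),2\rho_T(i))$ yields
\[
\sum_tY_t(i)/q_t(i)\le2\Lambda\rho_T(i).
\]
Replacing $P$ by $P^\circ$ in the formula for $Y_t(i)$ changes this sum by at most $\rho_T(i)/T$. Hence
\[
\sum_t\langle q^\circ,e^{(2)}_t\rangle\le3\Lambda\sum_iq^\circ(i)\rho_T(i)=-\sum_t\langle q^\circ,e_t^{(3)}\rangle .
\]
Also $\sum_t\langle q^\circ-q^{P,\pi},e^{(1)}_t\rangle\le1$. Substituting Steps 2 and 3 into \eqref{eq:omd} gives $\frac\lambda{17FL}\Ron\le O(N\Lambda^4)-\cV/2$.
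\end{proof}

\section{Lower Bound}\label{sec:low}

Both terms in the general bound of Corollary~\ref{cor} are necessary.

\begin{theorem}\label{th:low}
There is an absolute constant $c>0$ with the following property. Let $L\ge6$, $|A|\ge2$, $|X|\ge512L$ and $T\ge1$. For every learner there are MDPs with these parameters, each with one known loss function used in all episodes and with $F=1$, such that
\begin{enumerate}
\item[(a)] for the min-max criterion, $\E\Reg\ge c\min\{LT,\ |X|\sqrt{|A|T}\}$;
\item[(b)] for the total expected loss, with losses that depend only on the state, $\E\Reg\ge c\min\{LT,\ L\sqrt{|X||A|T}\}$.
\end{enumerate}
\end{theorem}

In part (a) the number of objectives $d$ is exponentially large. Part (b) is the known rate for linear losses \citep{jinq,domingues}; we include a short proof that covers our range of parameters. Both proofs are in Appendix~\ref{app:low}. Scaling the criterion extends them to any $F$. Together with Corollary~\ref{cor}, they show that in this range the minimax regret is
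\[
\tilde\Theta\Bigl(F\min\bigl\{LT,\ (|X|+L\sqrt{|X|})\sqrt{|A|T}\bigr\}\Bigr).
\]

\section{Conclusions and Future Work}

We determined, up to logarithmic factors and for every number of episodes, the minimax regret of adversarial MDPs with unknown transitions and convex criteria. Convexity costs at most logarithmic factors when the rank is at most $|X||A|$. In general it costs an additional $|X|\sqrt{|A|T}$.

We did not try to optimize the power of the logarithm, and we do not know the optimal rate at intermediate ranks. It would also be useful to attain these bounds with a closed-form policy update.

\begin{thebibliography}{99}
\bibitem[Audibert and Bousquet(2007)]{audibert} J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{JMLR}, 2007.
\bibitem[Azar et al.(2017)]{azar} M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
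\bibitem[Domingues et al.(2021)]{domingues} O. D. Domingues, P. M\'enard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. \emph{ALT}, 2021.
\bibitem[Even-Dar et al.(2009)]{evendar} E. Even-Dar, S. Kakade and Y. Mansour. Online Markov decision processes. \emph{Mathematics of Operations Research}, 2009.
\bibitem[Jin et al.(2018)]{jinq} C. Jin, Z. Allen-Zhu, S. Bubeck and M. I. Jordan. Is Q-learning provably efficient? \emph{NeurIPS}, 2018.
\bibitem[Jin et al.(2020)]{jin} C. Jin, T. Jin, H. Luo, S. Sra and T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. \emph{ICML}, 2020.
\bibitem[Kulkarni et al.(2026)]{kulkarni} A. Kulkarni, K. Nguyen, W. Chang and Y. Dai. Introducing feedback delays to non-delayed adversarial MDPs: optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214, 2026.
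\bibitem[Lee et al.(2020)]{lee} C.-W. Lee, H. Luo, C.-Y. Wei and M. Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. \emph{NeurIPS}, 2020.
\bibitem[Li and Tsuchiya(2026)]{litsuchiya} M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
\bibitem[Marin Moreno et al.(2025)]{moreno} B. Marin Moreno, K. Eldowa, P. Gaillard, M. Br\'eg\`ere and N. Oudjane. Online episodic convex reinforcement learning. \emph{ICML}, 2025.
\bibitem[McAllester(1999)]{mcallester} D. McAllester. PAC-Bayesian model averaging. \emph{COLT}, 1999.
\bibitem[Paninski(2008)]{paninski} L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory}, 2008.
\bibitem[Rosenberg and Mansour(2019)]{rm} A. Rosenberg and Y. Mansour. Online convex optimization in adversarial Markov decision processes. \emph{ICML}, 2019.
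\bibitem[Tiapkin et al.(2025)]{tiapkin} D. Tiapkin, E. Chzhen and G. Stoltz. Narrowing the gap between adversarial and stochastic MDPs via policy optimization. \emph{AISTATS}, 2025.
\bibitem[Wu et al.(2021)]{wu} J. Wu, V. Braverman and L. F. Yang. Accommodating picky customers: regret bound and exploration complexity for multi-objective reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem[Wyner(1975)]{wyner} A. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory}, 1975.
\bibitem[Zhang(2026)]{zhang} M. Zhang. B$^2$OMD: near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
\bibitem[Zhang et al.(2024)]{settling} Z. Zhang, Y. Chen, J. D. Lee and S. S. Du. Settling the sample complexity of online reinforcement learning. \emph{COLT}, 2024.
\bibitem[Zimin and Neu(2013)]{zimin} A. Zimin and G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. \emph{NeurIPS}, 2013.
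\bibitem[Zimmert and Lattimore(2022)]{zimmert} J. Zimmert and T. Lattimore. Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. \emph{COLT}, 2022.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:app}}\label{app:app}

We begin with two deterministic consequences of small variation.

Let $J=1+\log_2T\le\Lambda$. The dyadic intervals $E\subseteq\{1,\dots,T\}$ form a binary tree, and each $t$ lies in $J$ of them. For a real sequence $h_1,\dots,h_T$, let $h_E$ be its average on $E$. Put $\partial h_E=h_E-h_{\mathrm{parent}(E)}$, and $\partial h_E=h_E$ at the root. Then $h_t=\sum_{E\ni t}\partial h_E$. If $E'$ is the sibling of $E$, Jensen's inequality gives
\[
(\partial h_E)^2=\tfrac14(h_E-h_{E'})^2\le\sum_{s\in E,\,t\in E'}\frac{(h_t-h_s)^2}{4|E|^2}.
\]
Here $|t-s|<2|E|$, and any two episodes are split by exactly one pair of siblings. Hence
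\begin{equation}\label{eq:haar}
\sum_{E\ne\mathrm{root}}(\partial h_E)^2\le2\sum_{s<t}\frac{(h_t-h_s)^2}{(t-s)^2}.
\end{equation}

\begin{lemma}\label{lem:max}
$K\sum_i\max_{t\le T}u_t(i)\le5N+16\Lambda\cV$.
\end{lemma}

\begin{proof}
Take $h_t=\sqrt{q_t(i)}$. The difference $h_t-h_1$ is a signed sum of at most $2J$ distinct non-root terms $\partial h_E$. By Cauchy--Schwarz and \eqref{eq:haar},
\[
\max_th_t^2\le2h_1^2+8J\sum_{s<t}\frac{(h_t-h_s)^2}{(t-s)^2}.
\]
Summing over $i$ and using Lemma~\ref{lem:div} gives $K\sum_i\max_tq_t(i)\le2KL+8\Lambda\cV$. The claim follows because $KL=N$ and there are at most $N$ pairs.
\end{proof}

The second consequence is a short randomized description of the entire sequence of policies.

\begin{lemma}\label{lem:code}
There are a distribution $\Pi_0$ of a vector $\omega=(\omega_x)_x$ and deterministic policies $\sigma^\omega_1,\dots,\sigma^\omega_T$, all specified before the interaction, such that $\sigma_t^\omega(x)$ depends on $\omega$ only through $\omega_x$, and the following holds. For every run of the algorithm there is a distribution $\Pi$ under which the $\omega_x$ are independent, $\sigma_t^\omega(x)$ has law $\pi_t(\cdot|x)$ for all $t$ and $x$, and
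\[
\KL(\Pi\|\Pi_0)\le N\Lambda^3+\Lambda\cV .
\]
\end{lemma}

\begin{proof}
Place the actions at the leaves of a binary tree of depth at most $\log_2T$, with two children at each inner node. The vector $\omega$ has a coordinate $\omega_x(\nu,E)$ for each state $x\neq x_L$, inner node $\nu$ and dyadic interval $E$. Under $\Pi_0$ the coordinates are independent Gaussians with mean $0$ and variance $1/J$. To find $\sigma^\omega_t(x)$, descend the tree and go left at $\nu$ exactly when $\sum_{E\ni t}\omega_x(\nu,E)>0$.

Let $\Phi$ be the standard Gaussian distribution function. Define $\theta_t(x,\nu)$ so that $\Phi(\theta_t(x,\nu))$ is the conditional probability under $\pi_t(\cdot|x)$ of going left at $\nu$. Obtain $\Pi$ from $\Pi_0$ by shifting the mean of $\omega_x(\nu,E)$ to $\partial\theta_E(x,\nu)$. The sum over $E\ni t$ is then Gaussian with mean $\theta_t(x,\nu)$ and variance $1$, independently over $(x,\nu)$. So $\sigma_t^\omega(x)$ has the required law.

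View $\theta=\Phi^{-1}(p)$ as a function of the log-odds $\ln\frac p{1-p}$. Its derivative is $p(1-p)/\Phi'(\theta)$, which is at most $\sqrt2$ because $\min\{p,1-p\}\le\frac12e^{-\theta^2/2}$. The odds at $(x,\nu)$ are a ratio of two sums of numbers $q_t(x,a)$, and both sums lie in $[T^{-5},1]$. Hence $|\theta_t(x,\nu)|\le\Lambda$.

Fix $s<t$ and let $r_i=q_t(i)/q_s(i)$. The logarithm of each of the two sums changes by at most the largest $|\ln r_i|$ among its terms. Each action lies below at most $\log_2T$ inner nodes, so
\[
\|\theta_t-\theta_s\|_2^2\le4\log_2T\sum_i\ln^2r_i\le\Lambda^2\sum_i\beta(r_i)\le D(q_t\|q_s).
\]
The middle step uses $\beta(e^u)\ge u^2/(2+|u|)$ and $|\ln r_i|\le5\ln T$. There are at most $N$ indices $(x,\nu)$, so \eqref{eq:haar} gives
$\KL(\Pi\|\Pi_0)=\frac J2\sum_E\|\partial\theta_E\|_2^2\le\frac J2(N\Lambda^2+2\cV)$.
\end{proof}

\paragraph{Queries.}
If the problem has rank at most $N$, let $S_{t,k}$ be the spaces in the definition. Otherwise let $S_{t,k}$ consist of the functions on $I_k\times X_{k+1}$ that do not depend on the next state. In both cases $\sum_k\dim S_{t,k}\le N$. Fix a $\frac12$-net $\mathcal N_{t,k}$ of the unit ball of $(S_{t,k},\|\cdot\|_\infty)$, with at most $5^{\dim S_{t,k}}$ points.

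A \emph{query} $\tau$ consists of an episode $t$, a set $B$ of at most $2K$ pairs, and a payoff $\tau(U)$ of one of two kinds.
\begin{enumerate}
\item[(i)] For some $B_1\subseteq B$, the payoff is $1$ if $U$ visits $B$ and its first pair in $B$ lies in $B_1$, and is $0$ otherwise. The \emph{stopping pairs} are those in $B$, and the \emph{dimension} is $m=0$.
\item[(ii)] For some layer $k$ and $\varphi\in\mathcal N_{t,k}$, the payoff is $\varphi(i_k,x_{k+1})$ if none of $i_0,\dots,i_k$ lies in $B$, and is $0$ otherwise. The stopping pairs are those in $B\cup I_k$, and the dimension is $m=\dim S_{t,k}$.
\end{enumerate}
The payoff is determined by the first stopping pair and the state that follows it. It is zero if there is no stopping pair. Put $\len(\tau)=\Lambda(K+m)$. There are at most $(2N+1)^{2K}\le T^{4K}$ choices of $(B,B_1)$, and $K\ge2$, so
\begin{equation}\label{eq:kraft}
\sum_\tau e^{1-\len(\tau)}\le e\,T(L+1)\,T^{4K}\,T^{-20K}\le1 .
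\end{equation}

\paragraph{Deviations of the batches.}
Give each pair $i$ an independent \emph{tape} of i.i.d.\ draws from $P(\cdot|i)$, and let successive visits to $i$ read successive entries. This does not change the law of the interaction. Each real batch is now a fixed segment of a tape. Counting the dummy, only the first $J$ batches of a pair can ever be used, and we consider only those. A \emph{schedule} is a possible value of $(b_t(i))_{t,i}$. There are at most $(T+1)^{NJ}$ schedules, and a schedule and the tapes together determine every $\bar P_t$.

Fix a schedule, a vector $\omega$, and a query $\tau$ with episode $t$. For $i\in I_k$ we define $W_i:X_{k+1}\to[-1,1]$. If $i$ is a stopping pair, $W_i(y)$ is the payoff for stopping at $i$ with next state $y$. Otherwise $W_i(y)$ is the expected payoff from continuing at $y$ under $(\bar P_t,\sigma_t^\omega)$ until a stopping pair is met, with payoff zero if none is met. The function $W_i$ depends only on the tapes and the coordinates of $\omega$ in layers after $k$.

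Let $\var_i$ be the variance of $W_i$ under $P(\cdot|i)$. For a batch $b$ of $i$ with size $n_b$, let $\err_b$ be the absolute difference between the means of $W_i$ under $P(\cdot|i)$ and under the distribution of $b$. Define
\[
Z_b(\omega,\tau)=n_b\max\bigl\{\err_b^2/2,\ \mu(\err_b-\mu\var_i)\bigr\}.
\]
With the increasing concave function $\chi(s)=\min\{\sqrt{2s},\,s/\mu\}$, this definition implies
\begin{equation}\label{eq:dev}
\err_b\le\mu\var_i+\chi(Z_b/n_b).
\end{equation}
Write $\bar Z_b(\tau)=\E_{\omega\sim\Pi}Z_b(\omega,\tau)$, evaluated at the realized schedule. The next lemma splits these deviations into a part shared by all queries and a small remainder.

\begin{lemma}\label{lem:split}
Except with probability $e^{-\Lambda}$, there are numbers $\zeta_b\ge0$ with $\sum_b\zeta_b=O(N\Lambda^3+\Lambda\cV)$ such that every query satisfies
$\sum_b(\bar Z_b(\tau)-\zeta_b)_+\le4\len(\tau)$.
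\end{lemma}

\begin{proof}
Fix a schedule, $\omega$ and $\tau$. Consider a real batch $b$ of $i\in I_k$, and condition on the tapes in later layers. A centered variable $Y$ with $|Y|\le2$ satisfies $\E e^{\pm\mu Y}\le e^{\mu^2\E Y^2}$. This bound and Hoeffding's inequality give $\Pr[Z_b>s]\le4e^{-s}$, and hence $\E e^{Z_b/2}\le5$. The last bound also holds for a dummy batch, since there $Z_b\le2$.

For a set $\Gamma$ of queries, let $Z(\omega,\Gamma)=\sum_b\max_{\tau\in\Gamma}Z_b(\omega,\tau)$ and $\len(\Gamma)=\sum_{\tau\in\Gamma}\len(\tau)$. An empty maximum is zero. Given the later layers, the batches in a layer are independent. Integrating out layers $0,1,\dots,L-1$ in this order gives, for nonempty $\Gamma$,
\[
\E e^{Z(\omega,\Gamma)/2}\le(5|\Gamma|)^{NJ}\le(5NJ)^{NJ}e^{|\Gamma|}.
\]
By \eqref{eq:kraft}, $\sum_\Gamma e^{|\Gamma|-\len(\Gamma)}=\prod_\tau(1+e^{1-\len(\tau)})\le e$. Therefore
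\[
\E\sum_{\text{schedules}}\ \sum_\Gamma e^{-\len(\Gamma)}\,\E_{\omega\sim\Pi_0}e^{Z(\omega,\Gamma)/2}\le e\,\bigl(5NJ(T+1)\bigr)^{NJ}.
\]
By Markov's inequality, the double sum is at most $e^{O(N\Lambda^2)}$ except with probability $e^{-\Lambda}$. On this event we use the inequality $\E_\Pi h\le\KL(\Pi\|\Pi_0)+\ln\E_{\Pi_0}e^h$, which holds for all $\Pi$ and $h$. By Lemma~\ref{lem:code}, every $\Gamma$ then satisfies
\[
\Sigma(\Gamma):=\sum_b\max_{\tau\in\Gamma}\bar Z_b(\tau)\le M+2\len(\Gamma),\qquad\text{where }M=O(N\Lambda^3+\Lambda\cV).
\]
Let $\Gamma^*$ maximize $\Sigma(\Gamma)-4\len(\Gamma)$, and put $\zeta_b=\max_{\tau\in\Gamma^*}\bar Z_b(\tau)$. Comparison with the empty set gives $\len(\Gamma^*)\le\Sigma(\Gamma^*)/4$, so $\sum_b\zeta_b=\Sigma(\Gamma^*)\le2M$. Comparison with $\Gamma^*\cup\{\tau\}$ gives the second claim.
\end{proof}

Call a query with episode $t$ and set $B$ \emph{admissible} if, under $(P,\pi_t)$, each $i\notin B$ has probability at most $2u_t(i)$ of being visited with no earlier visit to $B$.

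\begin{lemma}\label{lem:query}
On the event of Lemma~\ref{lem:split}, every admissible query with episode $t$ and dimension $m$ satisfies
\[
\bigl|\E[\tau|P,\pi_t]-\E[\tau|\bar P_t,\pi_t]\bigr|\le\varepsilon_t(m):=6\mu\Bigl(1+\frac mK\Bigr)+\frac4\mu\sum_i\frac{p_t(i)}{n_t(i)}\bigl(\zeta_{b_t(i)}+\Lambda Ku_t(i)\bigr).
\]
\end{lemma}

\begin{proof}
We index the quantities of batch $b_t(i)$ by $i$. Fix $\omega$. Let $o_i$ be the probability under $(P,\sigma_t^\omega)$ of visiting $i$ with no earlier stopping pair.

Along a trajectory drawn from $(P,\sigma^\omega_t)$, put $Y_0=\E[\tau|\bar P_t,\sigma_t^\omega]$ and $Y_{k+1}=W_{i_k}(x_{k+1})$, up to and including the first stopping pair. Keep $Y$ constant afterwards. Then $Y_L$ is the payoff. Also, if no stopping pair precedes $i_k$, then $Y_k$ is the mean of $W_{i_k}$ under $\bar P_t(\cdot|i_k)$. Let $\mathcal E=\sum_io_i\err_i$. Telescoping $Y$ and $Y^2$ gives
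\[
|\E Y_L-Y_0|\le\mathcal E,\qquad 1\ge\E Y_L^2-Y_0^2\ge\sum_io_i\var_i-2\mathcal E .
\]
By \eqref{eq:dev}, $\mathcal E\le\mu(1+2\mathcal E)+\sum_io_i\chi(Z_i/n_i)$. For $i\in B$ the function $W_i$ is constant, so $Z_i=0$. Since $\mu\le1/4$,
\[
\bigl|\E[\tau|P,\sigma_t^\omega]-\E[\tau|\bar P_t,\sigma_t^\omega]\bigr|\le2\mu+2\sum_{i\notin B}o_i\,\chi(Z_i/n_i).
\]

Now average over $\omega\sim\Pi$. A trajectory visits each state at most once, so by Lemma~\ref{lem:code} the two expectations average to those of $\pi_t$. For $i\in I_k$, the number $o_i$ depends on $\omega$ only in layers up to $k$, and $Z_i$ only in later layers. They are therefore independent under $\Pi$. Put $\bar o_i=\E_\Pi o_i$ and $y_i=(\bar Z_i(\tau)-\zeta_i)_+$. As $\chi$ is concave and subadditive, the quantity to be bounded is at most
\[
2\mu+\frac2\mu\sum_i\frac{\bar o_i\zeta_i}{n_i}+2\sum_{i\notin B}\bar o_i\sqrt{2y_i/n_i}.
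\]
We have $\bar o_i\le p_t(i)$, and admissibility gives $\bar o_i\le2u_t(i)$ for $i\notin B$. By Cauchy--Schwarz and $\sum_iy_i\le4\Lambda(K+m)$, the last term is at most
\[
8\sqrt{\Lambda(K+m)\sum_i\frac{p_t(i)u_t(i)}{n_i}}\le4\mu\Bigl(1+\frac mK\Bigr)+\frac{4\Lambda K}\mu\sum_i\frac{p_t(i)u_t(i)}{n_i}.\qedhere
\]
\end{proof}

The next lemma removes the admissibility condition, at a cost proportional to $\gamma_t$.

\begin{lemma}\label{lem:layer}
On the same event, for all $t,k$ and all $\varphi\in S_{t,k}$ with $\|\varphi\|_\infty\le1$,
\[
|\langle p_t-\bar p_t,\varphi\rangle|\le8\gamma_t+26\,\varepsilon_t(\dim S_{t,k}).
\]
\end{lemma}

\begin{proof}
All probabilities in this proof refer to the policy $\pi_t$. Let $h$ be the probability of visiting $B_t$ under $\bar P_t$. The events in \eqref{eq:B} are disjoint for $i\in B_t$, so $h\ge\sum_{i\in B_t}u_t(i)$. Hence $|B_t|\le K$, and the probability of visiting $B_t$ under $P_t$ is at most $\sum_{i\in B_t}q_t(i)\le h/2$.

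Build a second set $B'$, layer by layer. A pair $i\notin B_t$ joins $B'$ if, under $P$, the probability of visiting $i$ with no earlier visit to $B_t\cup B'$ exceeds $2u_t(i)$. Again $|B'|\le K$. By construction, every query with episode $t$ and set $B=B_t\cup B'$ is admissible.

Let $\eta$ and $\eta'$ be the probabilities under $P$ that the first visit to $B$ is in $B_t$ and in $B'$ respectively. Let $\bar\eta$ and $\bar\eta'$ be the same probabilities under $\bar P_t$. With $\varepsilon=\varepsilon_t(0)$, queries of kind (i) give $|\eta-\bar\eta|\le\varepsilon$ and $|\eta'-\bar\eta'|\le\varepsilon$. The pairs in $B'$ fail the condition in \eqref{eq:B}, so
\[
\bar\eta'\le\sum_{i\in B'}u_t(i)\le\eta'/2 .
\]
It follows that $\eta'\le2\varepsilon$, $\bar\eta'\le\varepsilon$ and $h-\varepsilon\le\bar\eta\le h$. Thus $\gamma_t\ge\eta-h/2\ge h/2-2\varepsilon$, and
\[
\eta+\eta'+\bar\eta+\bar\eta'\le2h+4\varepsilon\le4\gamma_t+12\varepsilon .
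\]
For $\varphi\in\mathcal N_{t,k}$, the payoff of kind (ii) differs from $\varphi(i_k,x_{k+1})$ only if $B$ is visited, and then by at most one. Hence $|\langle p_t-\bar p_t,\varphi\rangle|\le4\gamma_t+13\,\varepsilon_t(\dim S_{t,k})$. Passing from the $\frac12$-net to the unit ball at most doubles this bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:app}]
Apply Ville's inequality to the increments $p_t(i)/2-\ind\{U_t\text{ visits }i\}$. It shows that, for all $i$ and $t$, the sum $\sum_{s\le t}p_s(i)$ is at most $2\Lambda$ plus twice the number of visits to $i$ in the first $t$ episodes. At the end of any episode that uses batch $b$, this number is at most $4n_b$. Therefore
\begin{equation}\label{eq:visits}
\sum_{t:\,b_t(i)=b}\frac{p_t(i)}{n_b}\le8+\frac{2\Lambda}{n_b}\le3\Lambda,\qquad\sum_t\frac{p_t(i)}{n_t(i)}\le8J+6\Lambda\le14\Lambda .
\end{equation}
We have $\sum_k(1+\dim S_{t,k}/K)\le2L$. Lemmas~\ref{lem:max} and~\ref{lem:split} now give
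\begin{align}
\sum_{t,k}\varepsilon_t(\dim S_{t,k})&\le12L\mu T+\frac{4L}\mu\Bigl(3\Lambda\sum_b\zeta_b+14\Lambda^2(5N+16\Lambda\cV)\Bigr)\nonumber\\
&=O\Bigl(L\mu T+\frac{L\Lambda^3(N\Lambda+\cV)}\mu\Bigr).\label{eq:sum}
\end{align}

Suppose the rank is at most $N$. Layer $k$ of $\nabla f_t(p_t)-g_t$ lies in $S_{t,k}$ and has norm at most $2F$. Lemma~\ref{lem:layer} gives $\Rapp\le52F\sum_{t,k}\varepsilon_t(\dim S_{t,k})$, since the terms in $\gamma_t$ cancel. Together with \eqref{eq:sum}, this proves the claim.

In the general case,
\[
\langle p_t-\bar p_t,\nabla f_t(p_t)-g_t\rangle\le2F\sum_i|p_t(i)-\bar p_t(i)|+2F\sum_ip_t(i)\,\|P(\cdot|i)-\bar P_t(\cdot|i)\|_1 .
\]
By our choice of $S_{t,k}$, the first sum is bounded by Lemma~\ref{lem:layer} exactly as before. For the second, apply Hoeffding's inequality to each batch, with a union bound over sign vectors. This gives $\|P(\cdot|i)-\bar P_t(\cdot|i)\|_1\le2\sqrt{\Lambda|X_{k+1}|/n_t(i)}$ for all $t$ and $i\in I_k$. By Cauchy--Schwarz and \eqref{eq:visits}, the total of the second sum over all episodes is at most
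\[
\sum_k2\sqrt{\Lambda|X_{k+1}|}\,\sqrt{14\Lambda|X_k||A|T}=O\bigl(\Lambda|X|\sqrt{|A|T}\bigr).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:low}}\label{app:low}

Both constructions have a set $Y$ of \emph{decision states}, and the only unknown distributions are $P(\cdot|x,a)$ for $x\in Y$. The decision states visited in an episode are selected by fresh coins, independently of the actions and of the outcomes at decision states. Each decision state is visited with probability $p$. The loss of a policy is a constant plus
\[
p\sum_{x\in Y}\sum_a\pi(a|x)\,\psi\bigl(P(\cdot|x,a)\bigr)
\]
for a known function $\psi$.

\begin{lemma}\label{lem:bandit}
Let $n=\lfloor4(1+pT)/|A|\rfloor$, and let $\nu_0,\nu_1$ be priors on next-state distributions. Suppose that $\psi=\kappa>0$ almost surely under $\nu_0$, and that $\psi=0$ with probability at least $7/8$ under $\nu_1$. Suppose also that the laws of $n$ samples from a distribution drawn from $\nu_0$, and from one drawn from $\nu_1$, are within total variation distance $1/8$. Then every learner has expected regret at least $\kappa p|Y|T/16$ for some $P$.
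\end{lemma}

\begin{proof}
Independently for each $x\in Y$, pick a uniform action $a_x$. Draw $P(\cdot|x,a_x)$ from $\nu_1$, and the distributions of the other actions independently from $\nu_0$. Let $T_x$ and $T_{x,a}$ count the visits to $x$ and to $(x,a)$. The regret is a sum of nonnegative contributions of the decision states. The contribution of $x$ has expectation at least
\[
\kappa\,\E\bigl[(T_x-T_{x,a_x})\,\ind\{\psi(P(\cdot|x,a_x))=0\}\bigr].
\]

Condition on the coins, which determine $T_x$, and suppose that $T_x\le2(1+pT)$. Consider the event $T_{x,a_x}\le\min\{n,T_x/2\}$. The $\lceil|A|/2\rceil$ least played actions at $x$ are each played at most $T_x/(\lfloor|A|/2\rfloor+1)$ times, so they satisfy this inequality. If $P(\cdot|x,a_x)$ were drawn from $\nu_0$, then $a_x$ would be independent of the interaction, and the event would have probability at least $1/2$.

The event depends on the tape of $(x,a_x)$ only through its first $n$ entries. So its actual probability is at least $3/8$, and with probability at least $1/4$ it occurs together with $\psi(P(\cdot|x,a_x))=0$. The expected contribution of $x$ is thus at least $\frac\kappa8\E[T_x\ind\{T_x\le2(1+pT)\}]$. This is at least $\kappa pT/16$, because $\E T_x=pT$ and $\E T_x^2\le pT(1+pT)$.
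\end{proof}

Let $s=\lfloor|X|/(2L)\rfloor\ge256$. Each construction uses at most $2sL$ states, and we pad it with unreachable states.

\paragraph{Part (a).}
Let $m=\lfloor(L-1)/2\rfloor$. For $j=1,\dots,m$, layer $2j-1$ consists of $s$ decision states and is entered uniformly at random. Layer $2j$ is a copy of $\{1,\dots,s\}\times\{\pm1\}$. The other layers are singletons. Thus $p=1/s$ and $p|Y|=m$. Put
\[
\epsilon^2=\min\Bigl\{1,\frac{s^2|A|}{256T}\Bigr\},\qquad P_v(l,\sigma)=\frac{1+\epsilon\sigma v_l}{2s}\quad\text{for }v\in\{\pm1\}^s .
\]
Then $n\epsilon^2\le2+s/64\le s/32$.

Let $\mathcal W$ be a list of $M=\lceil e^{s/16}\rceil$ independent uniform points of $\{\pm1\}^s$. Let $\nu_0$ be the law of $P_v$ for $v$ uniform in $\mathcal W$, and let $\nu_1$ be its law for $v$ uniform in $\{\pm1\}^s$. The density of $P_v^{\otimes n}$ with respect to the uniform distribution has second moment $(1+\epsilon^2)^n$. By Cauchy--Schwarz and the independence of the points,
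\[
\E_{\mathcal W}\Bigl\|\frac1M\sum_{w\in\mathcal W}P_w^{\otimes n}-\E_vP_v^{\otimes n}\Bigr\|_1\le\sqrt{\frac{(1+\epsilon^2)^n}M}\le e^{-s/64}<\frac18 .
\]
Fix a list for which this norm is below $1/8$.

Let $\mathcal H$ consist of the zero function and the functions $(l,\sigma)\mapsto\sigma w_l-\epsilon/2$ for $w\in\mathcal W$. The loss function has one coordinate for each way of assigning a function $h_i\in\mathcal H$ to every pair $i\in Y\times A$. That coordinate equals $\frac12+\frac13h_i(y)\in[0,1]$ at $(i,y)$ for $i\in Y\times A$, and equals zero elsewhere. The maximum over coordinates separates over the pairs. So the min-max criterion has $F=1$ and is of the required form, with
\[
\psi(P_v)=\frac\epsilon3\max\Bigl\{0,\ \max_{w\in\mathcal W}\frac{\langle v,w\rangle}s-\frac12\Bigr\}.
\]
Under $\nu_0$ this equals $\kappa=\epsilon/6$. Under $\nu_1$ it is nonzero with probability at most $Me^{-s/8}<1/8$, by Hoeffding's inequality. Lemma~\ref{lem:bandit} gives expected regret at least $\epsilon mT/96=\Omega(\min\{LT,|X|\sqrt{|A|T}\})$.

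\paragraph{Part (b).}
Let $m=\lfloor L/3\rfloor$, and place $s$ decision states in each of the layers $1,\dots,m$. As in \citet{domingues}, we use a chain of waiting states. Here it sends each episode to exactly one decision state, chosen uniformly, so $p=1/(ms)$. From a decision state the process enters a good or a bad chain, and stays in it until $x_L$. The bad chain has loss one in layers $L-m,\dots,L-1$, and all other losses are zero.

Let $\epsilon=1/(16\sqrt{n+1})$. The probability of entering the bad chain is $1/2$ under $\nu_0$ and $1/2-\epsilon$ under $\nu_1$. Take $\psi(P')=m(P'(\text{bad})-1/2+\epsilon)$, so that $\kappa=m\epsilon$. By Pinsker's inequality, the laws of $n$ samples are within total variation distance $\sqrt{2n}\,\epsilon<1/8$. Since $n+1\le3+4T/(ms|A|)$, Lemma~\ref{lem:bandit} gives expected regret at least $m\epsilon T/16=\Omega(\min\{LT,L\sqrt{|X||A|T}\})$. \qed

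\end{document}
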